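# Flipped Neurons as Bad Local Minima for Wide Random 2-Layer ReLU-Networks with Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing the incoming weights of some ReLU neurons changes the network function by a linear map, so it is an exact symmetry only in degenerate cases. We show that these flips nevertheless create bad local minima for typical networks. We consider the population squared loss with Gaussian inputs and no hidden biases. The teacher has Gaussian weights, $d$ inputs, proportionally many outputs and $m=\lfloor\alpha d\rfloor$ hidden neurons, where $\alpha$ is a sufficiently large constant. With probability tending to one, almost all of the $2^m$ ways to flip teacher neurons lie next to a strict local minimum whose loss is a constant fraction of the teacher's mean square. Exponentially many strict local minima of constant relative loss remain when the student has $\lfloor\beta d\rfloor$ additional neurons, for any fixed $0<\beta<1$ and $\alpha$ large depending on $\beta$.

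## 1 Introduction

Let $f^*(x)=\sum_{j=1}^m v_j(w_j\cdot x)_+$ be a teacher network from $\mathbb R^d$ to $\mathbb R^k$ with independent weights $v_j\sim\mathcal N(0,\mathrm{Id}_k/k)$ and $w_j\sim\mathcal N(0,\mathrm{Id}_d/d)$. Up to scale, this is He initialization. A student $f$ is a network of the same form with $N\ge m$ neurons and an output bias. All its parameters are trained on
$$\mathcal L=\mathbb E_{x\sim\mathcal N(0,\mathrm{Id}_d)}|f(x)-f^*(x)|^2 .$$
The global minimum is zero. We call $\mathcal L/\mathbb E_x|f^*|^2$ the **relative loss**.

Petzka, Trimmel and Sminchisescu [8] show that three transformations account for all symmetries of irreducible two-layer regression networks:

1. permutations of neurons;
2. positive rescalings of a neuron;
3. flips $w_j\mapsto-w_j$ of the neurons in a set $J$, compensated by a linear neuron computing $\sum_{j\in J}v_j(w_j\cdot x)$.

**Definition 1.** *Two parameter choices are equivalent if they differ by permutations and rescalings. A local minimum is strict if all sufficiently close parameters, other than its rescalings, have larger loss.*

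Without a linear neuron, a flip preserves the function only if the sum in (3) vanishes, which almost surely does not happen. The authors of [8] remark that degenerate symmetries might still have effects when their conditions hold approximately. We ask what effect flips have on the loss of a typical network.

For $k$ proportional to $d$ and a large constant ratio $\alpha\approx m/d$, we prove that with high probability almost every flip yields a strict local minimum (Theorem 1). For $k=d$, the relative loss of these $(1-o(1))2^m$ inequivalent minima is about $0.27/\alpha$, however large $d$ is. The expectation that local minima of large networks are nearly optimal [5] therefore fails for this realizable random problem. Strict minima of constant relative loss survive the addition of $n$ neurons for $\varepsilon d\le n\le(1-\varepsilon)d$, provided $\alpha$ is large depending on $\varepsilon$ (Theorem 2). At $n=d$, the same construction gives global minima.

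## 2 Networks with one output

Earlier work on this loss mostly treats one output and orthonormal teacher weights. Safran and Shamir [9] give a computer-assisted proof of spurious minima for $6\le m\le20$. It extends to random incoming weights when the input dimension is large enough to make them almost orthonormal. Arjevani and Field [1] use permutation symmetry to construct several families for large $m$. In our terms, either at most three neurons are flipped in these families, or all but at most two. Their loss stays bounded, so their relative loss tends to zero. Huang, Loureiro and Sarao Mannelli [7] organize minima by the number of anti-aligned neurons, using a block-symmetric ansatz and numerical solutions. They also describe how the remaining neurons compensate for the anti-aligned ones.

A few additional neurons help considerably in that setting. No spurious minima were found in [9] with two additional neurons, and [2, 10] prove that added neurons turn certain minima into saddles. Splitting neurons can produce local minima of wider students [6], but these are not strict. Zimmermann et al. [12] study the removal of spurious minima by a linear skip connection for planar features.

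Our teachers are overcomplete and have no permutation symmetry, so a finite-dimensional ansatz is not available. We use the symmetry of their distribution instead, together with a continuity argument of the kind used for local laws of random matrices [3].

## 3 Two-layer ReLU networks with many outputs

Fix $0<\varepsilon<1/2$. Throughout, $\varepsilon d\le k\le d/\varepsilon$ and $m=\lfloor\alpha d\rfloor$. We take $\alpha$ large depending on $\varepsilon$, and then $d$ large depending on both. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $\varepsilon$, while $C_\alpha$ may also depend on $\alpha$. The notation $o(1)$ refers to $d\to\infty$.

We write $|\cdot|$ for Euclidean, Frobenius and $L^2$ norms, and Lipschitz constants refer to these norms. We write $\|\cdot\|$ for the operator norm, in which we also measure matrix error terms. Put
$$\eta=1-\frac2\pi,\qquad \kappa=\frac m{\eta d}+\frac mk .$$

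The teacher is $T=(V,W)$, with rows $v_j,w_j$. A set as a subscript selects rows. Partition $\{1,\dots,m\}$ into kept neurons $J_0$, flipped neurons $J$ and doubled neurons $I$. We treat two cases together:

- **(a)** $I=\emptyset$ and $\varepsilon d\le|J|\le m-\varepsilon d$;
- **(b)** $\varepsilon d\le|I|\le(1-\varepsilon)d$ and $|J|=d$.

Let $S=\operatorname{diag}(s_j)$, with $s_j=-1$ on $J$ and $s_j=1$ elsewhere. We write a student of width $N=m+|I|$ as
$$f(x)=\sum_{j=1}^m u_j(s_jz_j\cdot x)_++\sum_{j\in I}y_j\big[(z_j\cdot x)_+-(-z_j^-\cdot x)_+\big]+\text{bias}.$$
Its parameters are $\theta=(U,Z,Z^-,Y)$. This is an invertible linear change of the usual coordinates. The one or two neurons with index $j$ form **unit** $j$. The displacement of this unit is $\xi_j=(u_j-v_j,\ z_j-w_j,\ z_j^--w_j)$, where the last entry is present only for $j\in I$.

Let $h_z(x)=|z\cdot x|-\sqrt{2/\pi}\,|z|$. The constant, linear and centered even parts of a ReLU are orthogonal. With the optimal output bias, therefore,
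$$4\mathcal L=|A(\theta)-V^\top W|^2+|R|^2, \tag{1}$$
where $A(\theta)=U^\top SZ+Y^\top(Z_I+Z^-)$ and
$$R=\sum_jR_j,\qquad R_j=u_jh_{z_j}-v_jh_{w_j}+1_{j\in I}\,y_j(h_{z_j}-h_{z_j^-}).$$
The signs do not appear in $R$.

The **base point** $\theta^0$ has all $\xi_j=0$ and $Y=Y^0$, where
$$(Y^0)^\top=V_J^\top W_JW_I^+,\qquad W_I^+=W_I^\top(W_IW_I^\top)^{-1}.$$
There $R=0$, and the only error is the linear map
$$E=A(\theta^0)-V^\top W=-2V_J^\top W_J\Pi .$$
Here $\Pi$ is the orthogonal projection onto $\ker W_I$, which is the identity in case (a).

We switch this error on gradually. For $0\le\tau\le1$, put $\Lambda=A(\theta)-A(\theta^0)+\tau E$ and
$$F_{T,\tau}(\theta)=\tfrac12|\Lambda|^2+\tfrac12|R|^2+\tfrac\Gamma2\Big[\sum_j(|z_j|-|w_j|)^2+\sum_{j\in I}(|z_j^-|-|w_j|)^2\Big].$$
The last term fixes the rescalings. The constant $\Gamma=\Gamma(\varepsilon)$ is chosen in Appendix A.

The idea is as follows. A linear error $\Lambda$ moves $u_j$ by about $-s_j\Lambda w_j/\eta$ and $z_j$ by about $-s_j\Lambda^\top v_j$. Together, these moves change $A$ by about $-\kappa\Lambda$. Equilibrium is thus reached at $\Lambda\approx\tau E/\kappa$, which is too small to turn any neuron around. The difficulty is to control the interactions for every neuron at once.

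**Definition 2.** *For suitable constants $c,C$, a teacher is regular if the following hold.*

- *(T1) All $|v_j|$ and $|w_j|$ lie within $d^{-1/4}$ of $1$.*
- *(T2) For each nonempty $\mathcal C\in\{J_0,J,I\}$, the matrices $V_{\mathcal C}^\top V_{\mathcal C}-\frac{|\mathcal C|}k\mathrm{Id}$, $W_{\mathcal C}^\top W_{\mathcal C}-\frac{|\mathcal C|}d\mathrm{Id}$ and $V_{\mathcal C}^\top W_{\mathcal C}$ have operator norm at most $C\sqrt{|\mathcal C|/d}$. The vectors $\sum_{\mathcal C}v_j$ and $\sum_{\mathcal C}w_j$ have length at most $2\sqrt{|\mathcal C|}$.*
- *(T3) In case (b), $W_IW_I^\top\succeq c$, and for each $j\in I$ the Gram matrix of $v_j,y_j^0$ is $\succeq c$.*
- *(T4) Up to relative errors $d^{-1/4}$, we have $|E|^2=4|J|(1-|I|/d)$ and $\mathbb E_x|f^*|^2=m/2$.*

We also need arrays with one row per student neuron. A single unit contributes the row $u_j$ to $\mathbf U$, the row $z_j$ to $\mathbf Z$, and the entry $s_j$ to the diagonal matrix $\mathbf S$. A doubled unit contributes $(u_j+y_j,z_j,1)$ and $(-y_j,z_j^-,-1)$. Setting all $\xi_j=0$ while keeping $Y$ turns $\mathbf U,\mathbf Z$ into reference arrays $\mathbf V,\mathbf W$. Put
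$$\gamma=\sqrt{|J|/d}\in[\sqrt\varepsilon,\sqrt\alpha],\qquad r=\gamma\alpha^{-9/10}.$$

**Definition 3.** *For $\lambda\in\{1,2\}$, a point $\theta$ is $\lambda$-good for $(T,\tau)$ if $T$ is regular and the following hold.*

- *(G1) $\max_j|\xi_j|\le\lambda r$ and $\|\Lambda\|\le\lambda r$.*
- *(G2) $\|U-V\|$, $\|\mathbf Z-\mathbf W\|$ and $\|Y-Y^0\|$ are at most $\lambda\gamma\alpha^{-1/4}$.*
- *(G3) Any two rows from $\mathbf U,\mathbf V$ that belong to different units have inner product at most $\lambda d^{-1/4}$ in absolute value. The same holds for $\mathbf Z,\mathbf W$.*

The argument rests on three lemmas, proved in the appendix. The first implies that a good critical point is unique and depends Lipschitz continuously on the teacher.

**Lemma 1.** *If $\theta$ and $\theta'$ are 2-good for $(T,\tau)$ and $(T',\tau)$ respectively, then*
$$\langle\nabla F_{T,\tau}(\theta)-\nabla F_{T',\tau}(\theta'),\theta-\theta'\rangle\ge\frac c\alpha|\theta-\theta'|^2-C_\alpha|T-T'|^2 .$$

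Let $\mathfrak S$ be the group permuting units within $J_0$, $J$ and $I$. It preserves the distribution of the teacher, and it acts on $N\times N$ matrices by permuting rows and columns simultaneously.

**Lemma 2.** *Let $\Omega$ be a closed $\mathfrak S$-invariant set of teachers, and let $M:\Omega\to\mathbb R^{N\times N}$ be equivariant and $\ell$-Lipschitz. There is a deterministic invariant matrix $\bar M$ such that, outside an event of probability $\exp(-d^{1/4})$, every $T\in\Omega$ satisfies*
$$\max_{p,p'}|M(T)_{pp'}-\bar M_{pp'}|\le\ell d^{-1/3},\qquad\|M(T)-\bar M\|\le C_\alpha\ell .$$

**Lemma 3.** *Fix $\tau$. Outside an event of probability $C\exp(-d^{1/4})$, the following hold if $T$ is regular. The base point is 1-good for $(T,0)$. Every 2-good critical point of $F_{T,\tau}$ is 1-good and satisfies*
$$\max_j|\xi_j|\le C\gamma/\alpha,\qquad\|\kappa\Lambda-\tau E\|\le C\gamma\alpha^{-3/10}. \tag{2}$$

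Lemma 3 lets us follow a critical point from $\tau=0$ to $\tau=1$ without leaving the good set. In case (a), this gives the main result.

**Theorem 1.** *Let $\alpha\ge\alpha_0(\varepsilon)$, $d\ge d_0(\varepsilon,\alpha)$, $m=\lfloor\alpha d\rfloor$ and $\varepsilon d\le k\le d/\varepsilon$. Let the student have width $m$.*

*(i) Fix $J$ with $\varepsilon d\le|J|\le m-\varepsilon d$. With probability at least $1-\exp(-d^{1/5})$, there is a strict local minimum whose $j$-th neuron has weights within $C\alpha^{-1/2}$ of $(v_j,s_jw_j)$ for every $j$. Its loss is*
$$\mathcal L=\big(1+O(\alpha^{-3/10})\big)\,|J|/\kappa .$$

*(ii) With probability $1-o(1)$, there are at least $(1-o(1))2^m$ pairwise inequivalent strict local minima of relative loss $(1+O(\alpha^{-3/10}))/\kappa$.*

For $k=d$, the quantity $1/\kappa$ tends to $\frac{\pi-2}{(2\pi-2)\alpha}\approx0.27/\alpha$.

## 4 Wider students

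A spare neuron placed opposite to an existing one forms a pair with opposite activation patterns. As observed in [8], such a pair can compute a linear function. With many outputs, one pair repairs the linear error in only one input direction. The next theorem shows that a linear number of spare neurons can all be held in such pairs while the remaining error persists.

**Theorem 2.** *Let $\alpha,d,m,k$ be as in Theorem 1, and let the student have width $m+n$ with $\varepsilon d\le n\le(1-\varepsilon)d$. With probability $1-o(1)$, there are at least $(1-o(1))\binom md\binom{m-d}n$ pairwise inequivalent strict local minima with loss*
$$\mathcal L=\big(1+O(\alpha^{-3/10})\big)\,(d-n)/\kappa .$$
*Their relative loss is at least $c/\alpha^2$.*

For this construction, the upper limit on $n$ is asymptotically sharp.

**Example 1.** *Let $|I|=d$. Then $W_I$ is almost surely invertible, so $\Pi=0$ and $E=0$. For every $J$ disjoint from $I$, the base point computes $f^*$ and is a global minimum.*

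## 5 Conclusion

For a wide Gaussian teacher with proportionally many outputs, flips are almost never symmetries, yet almost all of them produce strict local minima of constant relative loss. Such minima persist when the number of spare neurons is a fixed fraction of $d$ below one.

We have not computed $\alpha_0$, and we do not treat hidden biases. We also make no claim about how often gradient descent from a random start reaches these minima, or about other bad minima at widths of $m+d$ and above.

## A Preliminary estimates

**Regular teachers.** A teacher is regular with probability at least $1-\exp(-c\sqrt d)$. To see this, recall that the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [11]. Applied to $(\sqrt kV_{\mathcal C},\sqrt dW_{\mathcal C})$ and to $\sqrt dW_I^\top$, this gives the matrix bounds in (T2) and the first bound in (T3). Chi-square tail bounds give (T1) and the vector bounds in (T2).

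Next, $y_j^0=V_J^\top W_J\omega_j$, where $\omega_j$ is a column of $W_I^+$ and $w_j\cdot\omega_j=1$. Given $W_I$, the length $|W_J\omega_j|$ concentrates at $|\omega_j|\ge1/|w_j|$. Given $W$, the vectors $y_j^0$ and $v_j$ are independent isotropic Gaussians. This proves the rest of (T3).

Finally, given $W$, each quantity in (T4) is a sum of $k$ independent, identically distributed, nonnegative Gaussian quadratic forms. The means of the two sums are $4|W_J\Pi|^2$ and $|W|^2/2$. Bernstein's inequality and chi-square bounds give (T4).

**The kernel.** Let $t$ be the cosine of the angle between $z$ and $z'$. By [4],
$$K(z,z')=\langle h_z,h_{z'}\rangle=|z||z'|q(t),\qquad q(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t-1\big),$$
and $\mathbb E[\operatorname{sgn}(z\cdot x)\operatorname{sgn}(z'\cdot x)]=q'(t)=\frac2\pi\arcsin t$. Differentiation gives
$$\nabla_zK=q'(t)z'+g(z,z')z,\qquad g(z,z')=\tfrac2\pi\big(\sqrt{1-t^2}-1\big)|z'|/|z| .$$
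We have $q(t)=t^2/\pi+O(t^4)$ and $q'(t)=2t/\pi+O(|t|^3)$. The leading terms come from the lowest Hermite components of $h_z$ and $\operatorname{sgn}(z\cdot x)$. With $\hat z=z/|z|$, these components are isometric to $z\otimes\hat z/\sqrt\pi$ and $\sqrt{2/\pi}\,\hat z$.

Also $q(\cos\vartheta)=\cos\vartheta-\frac2\pi+\frac2\pi(\sin\vartheta-\vartheta\cos\vartheta)$. Near $\vartheta=0$, the last term is $|\hat z-\hat z'|^3$ times an analytic function of $|\hat z-\hat z'|^2$. Hence $K$ has bounded, Lipschitz second derivatives near pairs of equal unit vectors, with bounds independent of $d$.

**The gradient.** Let $\Phi,\Phi_0,\Psi,\Psi_0$ be the operators from $\mathbb R^N$ to scalar or vector-valued $L^2$ whose $p$-th columns are, respectively,
$$h_{\mathbf z_p},\qquad h_{\mathbf w_p},\qquad\mathbf u_p\operatorname{sgn}(\mathbf z_p\cdot x),\qquad\mathbf v_p\operatorname{sgn}(\mathbf w_p\cdot x).$$
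Then $R=\Phi\mathbf U-\Phi_0\mathbf V$, viewed as an operator on $\mathbb R^k$. The gradient of $\frac12|\Lambda|^2+\frac12|R|^2$ is
$$\nabla_{\mathbf U}=\Phi^*R+\mathbf S\mathbf Z\Lambda^\top,\qquad\nabla_{\mathbf Z}=\Psi^*(\Psi\mathbf Z-\Psi_0\mathbf W)+D\mathbf Z+\mathbf S\mathbf U\Lambda, \tag{3}$$
where $D$ is diagonal with
$$D_{pp}=\sum_{p'}\big[(\mathbf u_p\cdot\mathbf u_{p'})g(\mathbf z_p,\mathbf z_{p'})-(\mathbf u_p\cdot\mathbf v_{p'})g(\mathbf z_p,\mathbf w_{p'})\big].$$
The dependence of $\mathbf V$ on $Y$ cancels in these expressions, unit by unit.

**Interactions between units.** At a 2-good point, the arrays $\mathbf U,\mathbf V,\mathbf Z,\mathbf W$ have rows of length $O(1)$ and operator norm $O(\sqrt\alpha)$. The rows of $\mathbf Z,\mathbf W$ have length $1+O(r)$. In case (b), the subarrays belonging to doubled units have operator norm $O(1)$.

For a matrix $M$ indexed by neurons, let $M^\times$ retain only the entries between different units. Let $D^\times$ retain only the summands from other units. If $M$ is a Gram or cross-Gram matrix formed from $\Phi,\Phi_0$, or from $\Psi,\Psi_0$, then the following hold.

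- **(A1)** $\|M^\times\|\le C_\alpha$, every row of $M^\times$ has length $o(1)$, and $\|D^\times\|=o(1)$. If the lowest Hermite components are deleted from the columns, then $\|M^\times\|=o(1)$.
- **(A2)** $M^\times$ and $D^\times$ are $o(1)$-Lipschitz functions of $(T,\theta)$ on the set of 2-good pairs.

Each entry of $M^\times$ is a smooth function of an outgoing inner product $a$, an incoming inner product $b$, and two lengths $l,l'$. It vanishes to second order at $a=b=0$. After deletion it vanishes to third order, as do the summands of $D^\times$. Now $a,b=O(d^{-1/4})$, and the row and column sums of $a^2+b^2$ are at most $C_\alpha$. The Schur test gives (A1).

For (A2), let $\rho$ be the sum of $|a|+|b|$ over the two configurations, and let $\Delta$ denote differences. An entry changes by at most
$$C\rho(|\Delta a|+|\Delta b|)+C\rho^2(|\Delta l|+|\Delta l'|).$$
The Gram matrices of the weights are $C_\alpha$-Lipschitz, so summing squares proves the claim for $M^\times$. A summand of $D^\times$ obeys the same bound with an extra factor $\rho$. Cauchy–Schwarz within each row completes the proof.

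**A single unit.** Let $\varphi_j$ be $\frac12|R_j|^2$ plus the rescaling penalty of unit $j$. For a variation $(\dot u,\dot{\mathbf z}_p)$ of $\xi_j$ at fixed $y_j$, put $G=\sum_{p\in j}\mathbf v_p\dot{\mathbf z}_p^\top$. By (T1), (T3) and (G2), we have $|G|^2\ge c\sum_{p\in j}|\dot{\mathbf z}_p|^2$. At $\xi_j=0$, the Hessian of $\varphi_j$ in this direction is
$$\eta\big||w_j|\dot u+G\hat w_j\big|^2+|G|^2-|G\hat w_j|^2+\Gamma\sum_{p\in j}(\hat w_j\cdot\dot{\mathbf z}_p)^2 .$$
Here $\eta>0.36$ and $|G\hat w_j|^2\le C\sum_p(\hat w_j\cdot\dot{\mathbf z}_p)^2$. Choose $\Gamma$ large, and then $\alpha$ large. Since the Hessian is Lipschitz,
$$\partial_\xi^2\varphi_j\ge0.355|\dot u|^2+0.95|G|^2\qquad\text{whenever }|\xi_j|\le4r. \tag{4}$$
For $j\in I$, we have $\partial_y\varphi_j=\langle h_{z_j}-h_{z_j^-},R_j\rangle$. Both factors are $O(r)$ in $L^2$ and Lipschitz in $\xi_j$. Thus, for bounded $y_j$ and $|\xi_j|\le4r$,
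$$\partial_\xi\partial_y\varphi_j=O(r),\qquad\partial_y^2\varphi_j=O(r^2). \tag{5}$$

## B Proof of Lemma 1

*Proof.* Let $\Delta$ denote differences between the two configurations. Put $H^2=|\Delta U|^2+|\Delta\mathbf Z|^2$ and $G_j=\sum_{p\in j}\mathbf v_p\Delta\mathbf z_p^\top$. We split $F$ into $\sum_j\varphi_j$, the interactions $\frac12\sum_{i\ne j}\langle R_i,R_j\rangle$, and $\frac12|\Lambda|^2$. We bound the contribution of each part to $\langle\Delta\nabla F,\Delta\theta\rangle$. This pairing is the same in the coordinates $\theta$ and $(\mathbf U,\mathbf Z)$.

*Single units.* The contribution of $\varphi_j$ is at least
$$0.35|\Delta u_j|^2+0.9|G_j|^2-Cr^2|\Delta y_j|^2-C_\alpha|\Delta T_j|^2, \tag{6}$$
where $T_j=(v_j,w_j)$. If $|\Delta T_j|\ge r$, this holds because all quantities belonging to the unit are bounded. Otherwise, replace $T_j'$ by $T_j$, which changes the gradient by $O(|\Delta T_j|)$. Both displacements are now at most $4r$. Next replace $y_j'$ by $y_j$ using (5), and integrate (4) and (5) along the segment between the displacements. Young's inequality gives (6).

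*Interactions.* Put $Q=(\Phi^*\Phi)^\times$ and $B=(\Psi^*\Psi)^\times$. By (3), (A1) and (A2), the contribution is
$$\langle Q\Delta\mathbf U,\Delta\mathbf U\rangle+\langle B\Delta\mathbf Z,\Delta\mathbf Z\rangle$$
up to an error of at most $o(1)|\Delta\theta|^2+C_\alpha|\Delta T||\Delta\theta|$. For the reference terms, we use here that $Y$ cancels in $\mathbf V$.

Up to $o(1)$, each of $Q$ and $B$ is the Gram matrix of the lowest Hermite components minus its blocks within units. Gram matrices are positive semidefinite. So, up to the same error, the contribution is at least
$$-\frac1\pi\sum_j\Big|\sum_{p\in j}\Delta\mathbf u_p\otimes\mathbf z_p\otimes\hat{\mathbf z}_p\Big|^2-\frac2\pi\sum_j\Big|\sum_{p\in j}\mathbf u_p\otimes\hat{\mathbf z}_p\otimes\Delta\mathbf z_p\Big|^2 .$$
The two norms are at most $(1+O(r))|\Delta u_j|+O(r)|\Delta y_j|$ and $(1+O(r))|G_j|$. The display is therefore at least
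$$-\sum_j\big(0.33|\Delta u_j|^2+0.7|G_j|^2+Cr^2|\Delta y_j|^2\big). \tag{7}$$

*The linear part.* Let $\bar\Lambda$ be the average of the two values of $\Lambda$. The contribution equals
$$\langle\Delta\Lambda,\Delta A\rangle+2\langle\bar\Lambda,\Delta\mathbf U^\top\mathbf S\,\Delta\mathbf Z\rangle .$$
By (T2) and (T3), the maps $A(\theta^0)$ and $E$ are $C_\alpha$-Lipschitz on regular teachers. Hence the contribution is at least
$$\tfrac12|\Delta A|^2-C_\alpha|\Delta T|^2-Cr(H+|\Delta Y|)H. \tag{8}$$

Adding (6)–(8) gives the lower bound
$$c(H^2+|\Delta A|^2)-Cr^2|\Delta Y|^2-o(1)|\Delta\theta|^2-C_\alpha|\Delta T|(|\Delta T|+|\Delta\theta|).$$
In case (a) there is no $Y$, and the lemma follows. In case (b), the smallest singular value of $Z_I+Z^-$ is at least $c$, by (T3) and (G2). The formula for $A$ then gives $|\Delta Y|^2\le C\alpha(H^2+|\Delta A|^2)$. Since $r^2\alpha=\alpha^{-4/5}$ is small, the lemma follows again. □

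## C Proof of Lemma 2

*Proof.* By Kirszbraun's theorem, $M$ has an $\ell$-Lipschitz extension to all teachers. Averaging over $\mathfrak S$ makes the extension equivariant, without changing it on $\Omega$ or increasing its Lipschitz constant. Its expectation $\bar M$ is invariant.

The entries of $T$ are independent Gaussians of variance at most $1/(\varepsilon d)$. For unit vectors $a,b$, Gaussian concentration gives
$$\mathbb P\big(|a^\top(M-\bar M)b|>t\ell\big)\le2\exp(-\varepsilon dt^2/2).$$
For the entries, take $t=d^{-1/3}$ and a union bound. For the operator norm, take $t=C_\alpha$ and a union bound over two $\frac14$-nets of the sphere, each of size at most $9^N$. □

## D Proof of Lemma 3

*Proof.* Let $\Omega$ be the compact set of teachers for which $F_{T,\tau}$ has a 2-good critical point. By Lemma 1, this point is unique and $C_\alpha$-Lipschitz in $T$. Uniqueness makes it equivariant. Differentiating along the rescaling of neuron $p$ shows that $|\mathbf z_p|=|\mathbf w_p|$. The penalty thus has zero gradient, and both expressions in (3) vanish.

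**Step 1: consequences of symmetry.** The neurons fall into at most four classes: $J_0$, $J$, and the first and second neurons of doubled units. Let $P$ be the orthogonal projection onto the vectors that are constant on each class, and let $P^\perp=\mathrm{Id}-P$. By (T2) and $\|Y\|=O(1)$,
$$\|P\mathbf V\|+\|P\mathbf W\|=O(1). \tag{9}$$

Apply Lemma 2 to the Gram and cross-Gram matrices of the weight arrays. An entry between different units agrees, within $C_\alpha d^{-1/3}$, with at least $\varepsilon d-1$ entries of its row. The row has length at most $C_\alpha$, so the entry is at most $C_\alpha d^{-1/3}$ in absolute value. This proves (G3) with $\lambda=1$. The same argument applies to the base point, which is Lipschitz and equivariant on regular teachers and trivially satisfies (G1) and (G2) at $\tau=0$.

Lemma 2 also shows that corresponding inner products within units agree up to $o(1)$ across each class.

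Next apply Lemma 2 to the matrices $M^\times$ in (A2), with $\ell=o(1)$. Each is within $o(1)$ in operator norm of an invariant matrix whose entries are $o(1)$. Such a matrix is constant on each pair of classes, apart from blocks within units of norm $o(1)$. Hence
$$\|M^\times P^\perp\|+\|P^\perp M^\times\|=o(1). \tag{10}$$
The rest of the proof is deterministic.

**Step 2: operator bounds.** Let $\Phi_1$ consist of the $m$ columns $h_{z_j}$. We claim that
$$\Phi_1^*\Phi_1\succeq c,\qquad\Psi^*\Psi\succeq c,\qquad\|D\|=O(r), \tag{11}$$
$$\|\Phi-\Phi_0\|+\|\Psi-\Psi_0\|=O(r\sqrt\alpha), \tag{12}$$
$$\|(\Phi-\Phi_0)P^\perp\|+\|\Psi^*(\Psi-\Psi_0)P^\perp\|=O(r). \tag{13}$$

For (11), delete the lowest Hermite components, which decreases the Gram matrices. By (A1), only the blocks within units remain, up to $o(1)$. They are $(\eta-1/\pi)|z_j|^2$ and $\eta(\mathbf u_p\cdot\mathbf u_{p'})_{p,p'\in j}+O(r)$, and both are $\succeq c$. Within a unit, $g=-2/\pi+O(r)$ and $\sum_{p\in j}(\mathbf u_p-\mathbf v_p)=O(r)$. Together with (A1), this bounds $D$.

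For (12), note that an operator with columns $a_p\otimes b_p$ has norm at most $\max_p|a_p|$ times the operator norm of the array $(b_p)$. This bounds the lowest Hermite components of both differences by $O(r\sqrt\alpha)$. By (A1), the remaining components can be bounded unit by unit. They contribute $O(r)$ for $\Phi$ and $O(\sqrt r)$ for $\Psi$, and $\sqrt r=O(r\sqrt\alpha)$. On the columns of doubled units, the same argument gives $\Phi-\Phi_0=O(r)$, because their subarrays have norm $O(1)$.

For (13), use (10). The blocks within units of $(\Phi-\Phi_0)^*(\Phi-\Phi_0)$ and $\Psi^*(\Psi-\Psi_0)$ are $O(r^2)$ and $O(r)$, respectively.

**Step 3: displacements.** We have
$$R=\Phi_1(U-V)+(\Phi-\Phi_0)\mathbf V,\qquad\Phi_1^*R=-SZ\Lambda^\top=O(r\sqrt\alpha).$$
Split $\mathbf V=P\mathbf V+P^\perp\mathbf V$. Then (9), (12) and (13) give $(\Phi-\Phi_0)\mathbf V=O(r\sqrt\alpha)$. By (11), the projection of $R$ onto the range of $\Phi_1$ is $O(r\sqrt\alpha)$. The complementary part of $R$ comes only from $(\Phi-\Phi_0)\mathbf V$. This bounds $R$, and then $U-V$.

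The second equation in (3) reads
$$(\Psi^*\Psi+D)(\mathbf Z-\mathbf W)=-\Psi^*(\Psi-\Psi_0)(P+P^\perp)\mathbf W-D\mathbf W-\mathbf S\mathbf U\Lambda .$$
By (11), both $(\Psi^*\Psi+D)^{-1}$ and $(\Psi^*\Psi+D)^{-1}\Psi^*$ are $O(1)$. Use (9) and (12) for the $P$ term, and (13) for the $P^\perp$ term. Altogether,
$$\|R\|+\|U-V\|+\|\mathbf Z-\mathbf W\|=O(r\sqrt\alpha). \tag{14}$$

**Step 4: the linear error.** Let $\mathcal C\in\{J_0,J\}$ have sign $s$. Apply $P^\perp$ to (3) and restrict to $\mathcal C$. The interactions become $o(1)$, by (10) and (A1). The remaining coefficients are continuous functions of inner products within units, so they are constant on $\mathcal C$ up to $o(1)$. Hence there are scalars $a_1,a_2,a_3=O(r)$ with
$$P^\perp(U-V)_{\mathcal C}=P^\perp\big(a_1V_{\mathcal C}-s\eta^{-1}Z_{\mathcal C}\Lambda^\top\big)+o(1),$$
$$P^\perp(Z-W)_{\mathcal C}=P^\perp\big(a_2W_{\mathcal C}-s(1+a_3)U_{\mathcal C}\Lambda\big)+o(1).$$
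Put $\omega=r\sqrt\alpha+r^2\alpha\le2\gamma\alpha^{-3/10}$. Using (T2), (9) and (14), we obtain
$$s(U-V)_{\mathcal C}^\top W_{\mathcal C}=-\frac{|\mathcal C|}{\eta d}\Lambda+O(\omega),\qquad sV_{\mathcal C}^\top(Z-W)_{\mathcal C}=-\frac{|\mathcal C|}k\Lambda+O(\omega).$$
The product of the two displacements is $O(r^2\alpha)$. The doubled units contribute $2(Y-Y^0)^\top W_I+O(r\sqrt\alpha)$ to $A(\theta)-A(\theta^0)$. Insert these expressions in the definition of $\Lambda$, and absorb bounded multiples of $\Lambda$ in the error. This yields
$$\kappa\Lambda=\tau E+2(Y-Y^0)^\top W_I+O(\omega). \tag{15}$$

**Step 5: doubled units.** In case (b), subtract the two rows of the first equation in (3) that belong to $j\in I$:
$$\langle h_{z_j}-h_{z_j^-},R\rangle+\Lambda(z_j+z_j^-)=0 .$$
By Step 2, the operator with columns $h_{z_j}-h_{z_j^-}$ has norm $O(r)$. With (14), this gives $\Lambda W_I^\top=O(r^2\sqrt\alpha)$. Multiply (15) on the right by $W_I^+$. Since $EW_I^+=0$,
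$$\|Y-Y^0\|=O(r^2\alpha^{3/2}+\omega)=O(\alpha^{-3/10}). \tag{16}$$

**Step 6: the improved bounds.** In both cases, (15) now gives the second bound in (2). Since $\|E\|=O(\gamma)$, we get $\|\Lambda\|=O(\gamma/\alpha)$. By (A1), each row of the interaction gradient is $o(1)$. Therefore $|\partial_\xi\varphi_j|=O(\gamma/\alpha)$. This gradient vanishes at $\xi_j=0$, so (4) gives $|\xi_j|=O(\gamma/\alpha)$. For large $\alpha$, these estimates, together with (14) and (16), imply (G1) and (G2) with $\lambda=1$. □

## E Proof of Theorems 1 and 2

*Proof.* Fix $I,J$ as in (a) or (b), and put $\delta=d^{-3}$. With probability at least $1-\exp(-d^{1/5})$, the teacher is regular and Lemma 3 applies for all $\tau\in\{0,\delta,2\delta,\dots,1\}$. We work on this event and omit $T$ from the notation.

*Existence.* The base point is a 1-good critical point of $F_0$, with value zero. Suppose that $\theta_\tau$ is a 1-good critical point of $F_\tau$. The Euclidean ball of radius $1/d$ around it is 2-good for both $\tau$ and $\tau+\delta$. By Lemma 1, both functions are $(c/\alpha)$-strongly convex on this ball.

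We have $|\nabla F_{\tau+\delta}(\theta_\tau)|\le C_\alpha\delta\sqrt d=o(1/d)$. So the minimizer $\theta_{\tau+\delta}$ of $F_{\tau+\delta}$ on the ball is interior. It is a critical point, and it is 1-good by Lemma 3. By induction, $F_1$ has an isolated local minimizer $\theta_1$ satisfying (2).

The penalty vanishes at $\theta_1$. Every nearby network can be rescaled to a nearby network with zero penalty. For such networks, (1) gives $F_1=2\mathcal L$ at the unique optimal output bias. Thus $\theta_1$, with this bias, is a strict local minimum of $\mathcal L$ in the sense of Definition 1.

*The loss.* Write $\Lambda_\tau$ for the value of $\Lambda$ at $(\theta_\tau,\tau)$. Uniformly on the ball above,
$$F_{\tau+\delta}-F_\tau=\delta\big(\langle\Lambda_\tau,E\rangle+o(1)\big).$$
The two minimum values therefore differ by this amount. By (2) and $|E|\ge c\gamma\sqrt d$,
$$\langle\Lambda_\tau,E\rangle=\kappa^{-1}|E|^2\big(\tau+O(\alpha^{-3/10})\big).$$
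Summing over $\tau$ and using (T4) gives
$$\mathcal L=\tfrac12F_1(\theta_1)=\big(1+O(\alpha^{-3/10})\big)\frac{|J|(1-|I|/d)}\kappa .$$
Since $\gamma/\alpha\le\alpha^{-1/2}$, this proves Theorem 1(i). It also gives the loss in Theorem 2.

*Counting.* The failure probability is uniform in $(I,J)$. By Markov's inequality, with probability $1-o(1)$ the construction succeeds for all but an $o(1)$ fraction of the choices considered in either theorem.

The teacher directions are pairwise almost orthogonal, and every student neuron points close to one of the vectors $\pm w_j$. So $(I,J)$ can be read off from the student's directions, and different choices give inequivalent minima.

In case (a), all but an $o(1)$ fraction of the $2^m$ sets $J$ have size $(\frac12+o(1))m$. In case (b), there are $\binom md\binom{m-d}n$ choices. Dividing the losses by $\mathbb E_x|f^*|^2=(1+o(1))m/2$ proves Theorem 1(ii) and Theorem 2. □
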